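# Flow-of-ranks across All Inputs: Layer Vocabularies, Causal Masks, and an Exact Depth Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Transformers for time series start from low-rank embeddings, which makes their first attention layer compressible. To compress a later layer in the same way, one subspace must hold its hidden states for all inputs at once. We determine how large this subspace must be. Our models have depth $D$, patch size $k$, analytic embeddings and activations, and bounded norms. Their width, number of heads, and context length are arbitrary. With $n=\log(1/\varepsilon)$, the worst-case dimension at accuracy $\varepsilon$ under a causal mask is
$$
\exp\Big((\gamma+o(1))\,\frac{n\log\log n}{\log n}\Big),\qquad \gamma=k(D-1)-\min\{k,D-1\}.
$$
The constant $\gamma$ does not depend on the activation or on the norm bounds. Removing the mask, or looking at one input at a time, gives much smaller orders of growth, which we also determine. As a consequence, we obtain the optimal exponent for compressing the hidden dimension of such models.

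## 1 Introduction

Time series foundation models embed short patches of real numbers into a much larger hidden space. Yu et al. (2025) showed that smooth embeddings of this kind have low numerical rank. They proved that an attention layer is compressible when its inputs are drawn from a fixed low-rank *vocabulary*. They also introduced the *flow-of-ranks*, the growth of rank from layer to layer, and bounded it for one input passing through one attention layer.

Their compression theorem and their flow theorem concern different objects. Compressed weights are chosen before the input is known, so they need a subspace that serves every input. The flow-of-ranks supplies a different subspace for each input. This suggests a question: **what is the rank of the vocabulary of layer $D$**, the set of all hidden states that the layer can ever produce?

A hidden state depends on $kL$ real numbers, and the context length $L$ is unbounded. It is therefore not clear that this rank can be bounded independently of the model's size. We show that it can, and we find its growth with depth. Our contributions are as follows.

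1. **Layer vocabularies.** We define the vocabulary rank of a deep Transformer, with its MLPs included. (See Section 2.)
2. **Three regimes in which the growth order saturates.** We find the order of growth for one input, with or without a mask, and for all inputs without a mask. In these regimes it is the same at every depth $D\ge2$. (See Section 3.)
3. **An exact depth law.** For all inputs under a causal mask, we prove upper and lower bounds with the same leading constant in the exponent, for every $k$ and $D$. This is our main result. (See Section 4.)
4. **Optimal compression.** The same law gives the hidden dimension to which every such model can be reduced. (See Section 5.)

Table 1 summarizes the results. Related work is in Appendix A, and the proofs are in Appendices B–E.

**Table 1.** Worst-case rank at depth $D\ge2$, with $n=\log(1/\varepsilon)$.

| | One input | All inputs |
|---|---|---|
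| No mask | $\Theta(n^k)$ | $\exp\Theta(n^{k/(k+1)})$ |
| Causal mask | $\exp\Theta(\sqrt{n\log n})$ | $\exp\big((\gamma+o(1))\,n\log\log n/\log n\big)$ |

## 2 The Vocabulary of a Layer

An input is a sequence of patches $x_1,\dots,x_L\in[-1,1]^k$, embedded as $\mathbf u^0_t=\phi(x_t)\in\mathbb R^d$. Layer $\ell$, with its own weights, maps $\mathbf u=\mathbf u^{\ell-1}$ to $\mathbf u^\ell$ by
$$
\mathbf v_t=\mathbf u_t+\sum_{i=1}^h\frac{\sum_s \exp(\mathbf u_t^\top\mathbf B_i\mathbf u_s)\,\mathbf V_i\mathbf u_s}{\sum_s \exp(\mathbf u_t^\top\mathbf B_i\mathbf u_s)},\qquad
\mathbf u^\ell_t=\mathbf v_t+\mathbf W_2\,\omega(\mathbf W_1\mathbf v_t+\mathbf b_1)+\mathbf b_2. \tag{1}
$$
Here $\mathbf B_i$ is the scaled query–key product of head $i$, and $\mathbf V_i$ is its value matrix followed by the output projection. The sums run over $s\le t$ in a *causal* model and over $s\le L$ in an *unmasked* one.

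We fix $\Lambda\ge1$, $\rho>1$, and a non-affine activation $\omega$ that extends holomorphically, with bounded derivative, to a strip around $\mathbb R$. GELU, swish, softplus, and tanh all qualify. A model is *admissible* if it meets two conditions.

- The **embedding** $\phi$ extends holomorphically to the product of $k$ Bernstein ellipses of radius $\rho$, with $\|\phi\|_2\le\Lambda$ there.
- The **weights** of every layer satisfy
$$
\max_i\|\mathbf B_i\|_2,\quad \sum_i\|\mathbf V_i\|_2,\quad \max_j\|\mathbf W_1(j,:)\|_2,\quad \|\mathbf W_2\|_2\|\mathbf W_1\|_2,\quad \|\mathbf W_2\omega(\mathbf b_1)+\mathbf b_2\|_2\ \le\ \Lambda .
$$

We do not restrict $d$, $h$, $L$, or the MLP width. The attention layers in the upper bound of Yu et al. (2025, Theorem 4) are admissible with $\Lambda=1$. As in that theorem, the model has no positional encoding or normalization.

The *vocabulary of layer $D$* is
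$$
\Xi_D=\{\mathbf u_t^D:\ L\ge1,\ 1\le t\le L,\ x_1,\dots,x_L\in[-1,1]^k\}.
$$
For a set $Z$, let $\dim_\varepsilon Z$ be the least dimension of a subspace that is within distance $\varepsilon$ of every point of $Z$. We study
$$
R_D(\varepsilon)=\sup\ \dim_\varepsilon\Xi_D,\qquad
S_D(\varepsilon)=\sup\ \big|\{j:\sigma_j([\mathbf u_1^D\ \cdots\ \mathbf u_L^D])>\varepsilon\sqrt L\}\big|.
$$
Both suprema run over admissible causal models, and the second also runs over inputs. Thus $S_D$ is the numerical rank of one input, measured against the scale $\sqrt L$ of a matrix with unit columns. We write $R_D^{\rm full}$ and $S_D^{\rm full}$ for the unmasked versions.

Throughout, $n=\log(1/\varepsilon)\to\infty$. Constants and $o(1)$ terms may depend on $(k,D,\Lambda,\rho,\omega)$ and on nothing else.

## 3 From One Input to All Inputs

We begin with the quantity seen by computing an SVD of the hidden states of one sequence.

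**Theorem 1.** For every $k\ge1$ and $D\ge2$,
$$
S^{\rm full}_D(\varepsilon)=\Theta(n^k),\qquad \log S_D(\varepsilon)=\Theta\big(\sqrt{n\log n}\big).
$$

See Appendices C and D for the proof. Without a mask, all tokens see the same context, so the hidden states lie on one analytic image of the patch space. With a mask, the context drifts as $t$ grows, and the rank is no longer polylogarithmic in $1/\varepsilon$.

Next, we let the input vary.

**Theorem 2.** For every $k\ge1$ and $D\ge1$, we have $\log R_D^{\rm full}(\varepsilon)=\Theta(n^{k/(k+1)})$. Moreover, $\log R_1(\varepsilon)=\Theta(n^{k/(k+1)})$.

The proof is in the same appendices. An unmasked model sees its context only through the Chebyshev moments of the patches. One layer can already compute these moments and multiply them, so later layers do not change the order of growth.

## 4 Flow-of-ranks: Depth under a Causal Mask

A causal layer averages over time what the previous layer computed from shorter prefixes. Each layer therefore produces new statistics of the context. The following theorem measures how many of them are visible at accuracy $\varepsilon$.

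**Theorem 3.** For every $k\ge1$ and $D\ge1$,
$$
\log R_D(\varepsilon)=(\gamma+o(1))\frac{n\log\log n}{\log n},\qquad \gamma=k(D-1)-\min\{k,D-1\}. \tag{2}
$$
The constant $\gamma$ vanishes only if $D=1$, which is covered by Theorem 2, or if $(k,D)=(1,2)$. In the latter case, $\log R_2(\varepsilon)=\Theta(n/\log n)$.

See Appendix C for the upper bound and Appendix D for the lower bound. Layers $2,\dots,k+1$ each add $k-1$ to $\gamma$, and every later layer adds $k$. For scalar patches, the constants at depths $1,2,3,4,\dots$ are $0,0,1,2,\dots$. The lower bound uses $\Lambda=1$ and a single head with uniform attention. Hence no number of heads, and no fixed increase of the norm bound, changes $\gamma$.

The identity $\gamma=\max\{k(D-2),(k-1)(D-1)\}$ has an informal explanation. Attention averages features and an MLP multiplies them, so a feature of depth $D$ is a tree whose leaves are Chebyshev polynomials. To activate one tree, the input gives each leaf an interval of length $1/N$ in $\log t$. Each leaf then costs a factor $1/N$ in amplitude and can carry one of about $(\log N)^k$ labels. A running average forgets over a unit of $\log t$, which limits the affordable branching to about $N$ per layer. The lowest layers have too few labels to branch this much. One must give up either two layers, or one layer and one power of $\log N$. These two choices give the two terms of the maximum.

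## 5 Using the Depth Law: How Narrow Can a Model Be?

Projecting the residual stream onto the layer vocabularies gives a smaller model that works for all inputs.

**Corollary 1.** Let $\gamma$ be as in (2).

1. **(Every model can be compressed.)** For every admissible causal model of depth $D$, there is another of depth $D$ and hidden dimension
$$
\tilde d\le\exp\big((\gamma+o(1))\,n\log\log n/\log n\big),
$$
together with a matrix $\mathbf O\in\mathbb R^{d\times\tilde d}$ with orthonormal columns, such that $\|\mathbf u_t^\ell-\mathbf O\tilde{\mathbf u}_t^\ell\|_2\le\varepsilon$ for all inputs, positions, and layers.
2. **(The exponent is optimal.)** For each small $\varepsilon$, there is an admissible causal model whose final hidden states cannot be recovered linearly, to uniform accuracy $\varepsilon$, from any representation of dimension below $\exp((\gamma-o(1))\,n\log\log n/\log n)$. The same bound holds for the rank of the value matrix of any head that reproduces, to accuracy $\varepsilon$, the head $\mathbf B=0$, $\mathbf V=\mathbf I$ on these states.

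See Appendix E for the proof. In particular, $\tilde d=\varepsilon^{-o(1)}$ uniformly in the context length. By Theorem 1, the spectrum of any single sequence can underestimate the required dimension by more than a polynomial.

## 6 Conclusion

We have followed the flow-of-ranks for the set of all hidden states, which is the object that input-independent compression needs. Under a causal mask, its rank obeys an exact law in the depth and the patch size. The law is worst-case and asymptotic at fixed depth, so it does not predict the ranks of a trained model at practical tolerances. Our results do not cover ReLU activations or positional encodings. Our lower bounds also use wide MLPs in which $\|\mathbf W_2\|_2\|\mathbf W_1\|_2$ is bounded but $\|\mathbf W_1\|_2$ is large. The sharp law under separate bounds on these two norms remains open.

## Appendix A: Related Work

### A.1 Rank and Compression

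Our starting point is Yu et al. (2025), from whom we also take the use of Chebyshev embeddings. Dong et al. (2021) study the opposite effect, the loss of rank under pure attention. Wang et al. (2026) compress analytic MLPs to width $O(n^m)$, where $m$ is the input dimension. For a Transformer, $m=kL$, so a bound of this form does not cover long contexts. Projecting the residual stream, as in Corollary 1, is used in practice by Ashkboos et al. (2024).

### A.2 Widths under Holomorphic Maps

Our $\dim_\varepsilon$ is the inverse of the Kolmogorov width. Cohen and DeVore (2015) showed that holomorphic maps preserve algebraic decay of widths, with a loss of about one power. Lemma 1 is a quantitative version of their localization argument and of the summability argument of Cohen et al. (2010).

Li and Zhang (2026) reduced this loss to an arbitrarily small power. They also proved that widths $\exp(-cm^\alpha)$ become at most $\exp(-c'(\log m)^{\alpha+1})$, and that this is sharp for general maps. After our reduction to moments, the upper bound of Theorem 2 is their rate with $\alpha=1/k$. Iterating such general results gives superalgebraic decay in the causal case, but no rate comparable to (2). Theorem 3 uses the time structure of the model.

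### A.3 Sequence Models as Control Systems

Viewing attention as a function of an empirical measure is standard (Sander et al., 2022). Continuous-time descriptions of causal attention appear in Chowdhury (2026) and Furuya et al. (2026). Heo et al. (2026) relate depth to the derived length of a Lie algebra, and Zuyev et al. (2024) bound widths of reachable sets of bilinear systems. Our lower bound adapts two classical devices of control theory, relaxed controls and nested commutator motions. It also uses the product gate of Lin et al. (2017).

## Appendix B: Tools for the Upper Bounds

We first introduce a measure of size that behaves well under averages and holomorphic maps. We then write a Transformer in terms of these two operations.

### B.1 Regular Maps and Sizes

All spaces are complex Banach spaces. Products carry the maximum norm, and the hidden space $\mathbb C^d$ carries the Euclidean norm. We use a small parameter $\beta\in(0,1/2]$. Constants $c,C>0$ may change between occurrences, and **they never depend on $\beta$**.

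A map is *regular on $Z$* if it is holomorphic and bounded by $C$ on the $c$-neighborhood of $Z$. One quantity is a *regular function* of another if it is obtained by a single map that is regular on the set of values that occur.

By the Schwarz lemma, a regular map $G$ satisfies $\|G(z')-G(z)\|\le C\|z'-z\|$ for $z'$ near $z\in Z$. Hence a bounded number of compositions preserves regularity, and variables may be carried along unchanged. Applying regular maps with common constants to the coordinates of an arbitrarily long tuple also preserves it.

Let $H^\infty(O)$ denote bounded holomorphic functions on $O$, with the supremum norm. Cauchy's estimates give two standard facts.

- Evaluation $(F,m)\mapsto F(m)$ is regular where $\|F\|\le C$ and $m$ is at distance at least $c$ from the complement of $O$.
- If $G$ is bounded and holomorphic on $O'\times O$, then $z\mapsto G(z,\cdot)$ is holomorphic into $H^\infty(O)$.

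Define the *size* of a set by
$$
[Z]=\inf\Big\{\sum_j\|v_j\|^\beta:\ Z\subset\Big\{\sum_j z_jv_j:\ |z_j|\le1\Big\}\Big\}.
$$
Size is subadditive over sums, products, and unions. It is unchanged by taking the absolutely convex hull, denoted $\operatorname{aconv}$. A linear map $A$ satisfies $[AZ]\le\|A\|^\beta[Z]$. Moreover,
$$
\sup_{z\in Z}\|z\|\le[Z]^{1/\beta},\qquad \dim_\varepsilon Z\le\big([Z]\,\varepsilon^{-\beta}\big)^{1/(1-\beta)}. \tag{3}
$$
For the second bound, let $V=\sum\|v_j\|^\beta$ and keep the vectors longer than $\theta=(\varepsilon/V)^{1/(1-\beta)}$. There are at most $V\theta^{-\beta}$ of them, and the norms of the others sum to at most $V\theta^{1-\beta}=\varepsilon$.

**Lemma 1.** Let $r\in(0,1]$ be a constant, and let $G$ be holomorphic and bounded by $B$ on the $r$-neighborhood of $Z$.

(a) If $0\in Z$ and $[Z]\le r/9$, then $[G(Z)]\le2B^\beta$.

(b) In general, $[G(Z)]\le B^\beta\exp\big(C\beta^{-1}(1+[Z])^{1/(1-\beta)}\big)$.

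(c) Suppose $Z\subset\{\sum z_jv_j:|z_j|\le1\}$, where the family $(v_j)$ consists, for each $a\in\mathbb N^k$, of at most $C$ vectors of norm at most $C\theta e^{-c|a|}$, with $0<\theta\le1$. Then $[G(Z)]\le B^\beta\exp(C+C\theta^\beta\beta^{-k})$.

*Proof.* At any point of $Z$, Cauchy's estimate and polarization bound the symmetric $i$-linear Taylor coefficient of $G$ by $B(e/r)^i$. Expanding at $0$ gives $[G(Z)]\le B^\beta\sum_{i\ge0}((e/r)^\beta[Z])^i$, which proves (a).

For the other parts, choose positive numbers $b_j\ge2e\|v_j\|/r$ and $\alpha_j$ with $\sum\alpha_j\le1/2$ and $\xi_j=b_j/\alpha_j\to0$. Set
$$
\lambda_j=\min\{1,1/(2\xi_j)\},\qquad q_j=\min\{\xi_j,1/2\},\qquad \beta'=\beta/(1-\beta).
$$
Whenever $\lambda_j<1$, cut the disc $|z_j|\le1$ into at most $9/\lambda_j^2$ sets of diameter at most $2\lambda_j$. In each resulting cell that represents a point of $Z$, expand $G$ at that point. The term with multi-index $\nu$ is a scalar of modulus at most one times a fixed vector of norm at most
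$$
B\frac{|\nu|!}{\nu!}(\lambda b)^\nu=B\frac{|\nu|!}{\nu!}\alpha^\nu q^\nu .
$$
The multinomial theorem gives $\sum_\nu\frac{|\nu|!}{\nu!}\alpha^\nu\le2$. Hölder's inequality with exponents $1/\beta$ and $1/(1-\beta)$, summed over the cells, now gives
$$
[G(Z)]\le(2B)^\beta\prod_{\xi_j>1/2}(6\xi_j)^2\ \prod_j\big(1-q_j^{\beta'}\big)^{-1}. \tag{4}
$$

For (b), take $b_j=2e\|v_j\|/r$, $V=1+\sum b_j^\beta$, and $\alpha_j=b_j^\beta/(2V)$. Then $\sum\xi_j^{\beta'}\le(2V)^{1/(1-\beta)}$. We have $\log x\le x^{\beta'}/\beta'$, and $-\log(1-x)\le Cx/\beta$ for $0\le x\le2^{-\beta'}$. Thus the logarithm of each product in (4) is at most $C\beta^{-1}\sum\xi_j^{\beta'}$.

For (c), take $b_j=C\theta e^{-c|a|}$ and $\alpha_j=c'e^{-c|a|/2}$. The first product is bounded, and $q_j\le\min\{1,C\theta\}e^{-c''(|a|+1)}$. The logarithm of the second product is therefore
$$
\sum_{i\ge1}\frac1i\sum_jq_j^{i\beta'}\le C\theta^\beta\sum_{i\ge1}\frac{1}{i\,(i\beta)^k}\le C\theta^\beta\beta^{-k}.\qquad\blacksquare
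$$

### B.2 A Transformer as a Cascade of Averages

For $a\in\mathbb N^k$, let $T_a$ be the tensor-product Chebyshev polynomial.

**Lemma 2.** For every admissible model, there are a space $X$, a convex set $K\subset X$ containing $0$ and bounded by $C$, and a map $\psi:\mathbb C^d\to X$ with the following properties. The points $y_t^\ell=\psi(\mathbf u_t^\ell)$ lie in $K$, and a linear contraction recovers $\mathbf u^\ell_t$ from $y^\ell_t$. Let $m_t^\ell$ be the average of $y_s^{\ell-1}$ over the positions $s$ visible from $t$, and let $\mathbf m_t^\ell=(m_t^1,\dots,m_t^\ell)$. Then
$$
y_t^\ell=g_\ell(x_t,\mathbf m_t^\ell)=\sum_{a}T_a(x_t)\,g_{\ell,a}(\mathbf m_t^\ell), \tag{5}
$$
where $g_\ell$ is regular on $[-1,1]^k\times K^\ell$. For a constant $r_0\in(0,1]$, each $g_{\ell,a}$ is holomorphic and bounded by $Ce^{-c|a|}$ on the $3r_0$-neighborhood of $K^\ell$.

*Proof.* The MLP is regular on real balls of constant radius. Indeed, the row bound keeps nearby complex preactivations inside the strip, where
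$$
\|\mathbf W_2(\omega(\mathbf W_1\mathbf v+\mathbf b_1)-\omega(\mathbf b_1))\|_2\le C\Lambda\|\mathbf v\|_2 .
$$
Attention takes convex combinations, so all hidden states lie in a real ball $\mathcal B$ of constant radius. If every layer instead attends to an arbitrary probability measure on $\mathcal B$, the states are still bounded by a constant $C'$.

Let $X$ be the scalar $H^\infty$ space of the ball of radius $\Lambda C'+2$ in $\mathbb C^d$. Set $\psi(\mathbf u)(\xi)=e^{\xi^\top\mathbf u}-1$ and $K=\operatorname{conv}\psi(\mathcal B)$. The map $\psi$ is regular on balls of constant radius, and $y\mapsto\nabla y(0)$ is the required contraction. The attention step equals
$$
(\mathbf u,m)\mapsto\mathbf u+\sum_i\mathbf V_i\frac{\nabla m(\mathbf B_i^\top\mathbf u)}{1+m(\mathbf B_i^\top\mathbf u)} .
$$
For $m\in K$ and real $\mathbf u$ with $\|\mathbf u\|_2\le C'$, the denominators are at least $c$. By Cauchy's estimates and $\sum\|\mathbf V_i\|_2\le\Lambda$, this map is regular there. Composing the steps gives $g_\ell$. The coefficient bound is the usual one on Bernstein ellipses (Trefethen, 2019, Theorem 8.1), applied in each patch variable. $\blacksquare$

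Let $Y_\ell=\psi(\Xi_\ell)$. Taking real and imaginary parts of a complex subspace in (3) gives
$$
\dim_\varepsilon\Xi_D\le2\exp\Big(\frac{\beta n+\log[Y_D]}{1-\beta}\Big). \tag{6}
$$

## Appendix C: Proofs of the Upper Bounds

Applying Lemma 1 layer by layer would bound $[Y_D]$ by a tower of exponentials. Two facts let us avoid this. Running averages barely move over a short interval of $\log t$, and the distant past has little weight. For the sharp constant, we describe the first two averages on a coarse grid and the others on a fine grid with a shorter memory.

Until Section C.4, the model is causal and $\beta$ is sufficiently small. We set $m_0^\ell=0$ and $0/0=0$. For a constant $C_0\ge2$ chosen below, define
$$
P=(C_0\beta^{-k})^{1/\beta},\qquad Q=(C_0\beta^{-(k-1)})^{1/\beta},\qquad H=\beta^{-1/\beta}.
$$
As $\beta\to0$, we have $P=H^{k+o(1)}$, $Q=H^{k-1+o(1)}$, and $e^{C/\beta}=H^{o(1)}$.

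### C.1 Short Blocks

Let $\mathcal H_\ell$ be the $X$-valued $H^\infty$ space of the $r_0$-neighborhood of $K^\ell$, with $\mathcal H_0=X$. We regard $\mathcal H_{\ell-1}$ as a subspace of $\mathcal H_\ell$.

**Lemma 3.** Let $N\in\{P,Q\}$. There are sets $\mathcal Y_\ell\subset\mathcal H_\ell$ for $0\le\ell\le D$, and $\mathcal M_\ell\subset\mathcal H_\ell$ containing $0$ for $1\le\ell\le D$, all bounded by $C$, with the following property. For every input and all $1\le s\le t\le e^{1/N}s$,
$$
y_s^\ell=F(\mathbf m_t^\ell),\qquad m_s^\ell=m_t^\ell+\mu(\mathbf m_t^\ell)\qquad\text{for some }F\in\mathcal Y_\ell,\ \mu\in\mathcal M_\ell .
$$
If $N=P$, all these sets have size at most $e^{C/\beta}$. If $N=Q$, this bound holds for $\mathcal Y_0,\mathcal M_1,\mathcal Y_1,\mathcal M_2$.

*Proof.* Let $\pi_\ell\in\mathcal H_\ell$ be the $\ell$th coordinate map. Define $\mathcal Y_0=Y_0$ and
$$
\mathcal M_\ell=\tfrac2N\operatorname{aconv}(\pi_\ell-\mathcal Y_{\ell-1}),\qquad
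\mathcal Y_\ell=\{\mathbf m\mapsto g_\ell(x,\mathbf m+\boldsymbol\mu(\mathbf m)):\ x\in[-1,1]^k,\ \boldsymbol\mu\in Z_\ell\},
$$
where $Z_\ell=\mathcal M_1\times\dots\times\mathcal M_\ell$. Inductively, $\|\boldsymbol\mu\|\le C/N\le r_0$, so these sets are well defined and bounded. The representations follow by induction from (5), from $(t-s)/s\le2/N$, and from the identity
$$
m_s^\ell=m_t^\ell+\frac1s\sum_{s<s'\le t}\big(m_t^\ell-y_{s'}^{\ell-1}\big).
$$

The map $G_a:\boldsymbol\mu\mapsto g_{\ell,a}\circ(\mathrm{id}+\boldsymbol\mu)$ is holomorphic and bounded by $Ce^{-c|a|}$ on the $r_0$-neighborhood of $Z_\ell$. By (5), $[\mathcal Y_\ell]\le\sum_a[G_a(Z_\ell)]$. Fix a constant $C_1$, independent of $C_0$, such that $\sum_a2(Ce^{-c|a|})^\beta\le C_1\beta^{-k}$. In particular, $[\mathcal Y_0]\le C_1\beta^{-k}$.

Let $N=P$, and suppose $[\mathcal Y_j]\le C_1\beta^{-k}$ for $j<\ell$. Then
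$$
[Z_\ell]\le D(2/P)^\beta(C+C_1\beta^{-k})\le2D(C+C_1)/C_0 .
$$
We choose $C_0$ to make this at most $r_0/9$. Lemma 1(a) then gives $[\mathcal Y_\ell]\le C_1\beta^{-k}$, which closes the induction.

Let $N=Q$. The set $\mathcal M_1$ satisfies the hypothesis of Lemma 1(c) with $\theta=1/Q$, and $\theta^\beta\beta^{-k}\le1/\beta$. Hence $[\mathcal Y_1]\le e^{C/\beta}$. The bounds for $\mathcal M_1$ and $\mathcal M_2$ follow from their definitions. $\blacksquare$

### C.2 Windows of Many Blocks

The next lemma shows that the cost of describing consecutive blocks is additive.

**Lemma 4.** Let either $N=P$ and $1\le j\le D$, or $N=Q$ and $j=2$. Fix an integer $J\ge1$. For integers $\lfloor te^{-J/N}\rfloor\le t'\le t$, put $t_i=\max\{t',\lfloor te^{-i/N}\rfloor\}$. To every input and pair $(t',t)$, one can attach a variable $\zeta$, ranging over a set of size at most $Je^{C/\beta}$, such that
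$$
\Big(\frac{t'}{t_i},\ \ \mathbf m_{t_i}^{j-1},\ \ m_{t_i}^j-\frac{t'}{t_i}m_{t'}^j\Big)_{0\le i\le J}
$$
is a regular function of $(\mathbf m_{t'}^{j-1},\zeta)$.

*Proof.* Let $\tau_i=te^{-i/N}$. If $t_{i+1}<s\le t_i$, then $t_i\le\tau_i\le e^{1/N}s$. By Lemma 3, the average of $y_s^\ell$ over this block is $F_i^\ell(\mathbf m^\ell_{t_i})$ for some $F_i^\ell\in\operatorname{conv}\mathcal Y_\ell$. For an empty block, choose any $F_i^\ell\in\mathcal Y_\ell$. Set
$$
\theta_i=t'/t_i\in[0,1],\qquad\lambda_i=\tau_i/t_i\in[0,2],\qquad\nu_i=(t_i-t_{i+1})/\tau_i\in[0,1]\quad(i<J),
$$
with all three equal to zero if $t_i=0$. For $1\le\ell\le j$, we have exactly
$$
m_{t_i}^\ell=\theta_im_{t'}^\ell+\lambda_i\sum_{i'=i}^{J-1}e^{-(i'-i)/N}\,\nu_{i'}\,F_{i'}^{\ell-1}(\mathbf m_{t_{i'}}^{\ell-1}). \tag{7}
$$
Let $\zeta$ consist of all $\theta_i$, $\lambda_i$, $N\nu_i$, and $F_i^\ell$ with $\ell<j$. Its range has size at most $(J+1)(3+N^\beta+De^{C/\beta})\le Je^{C'/\beta}$.

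At the true values, $\sum_{i'\ge i}e^{-(i'-i)/N}\nu_{i'}\le1$. Perturbing every $N\nu_{i'}$ by at most $1$ adds at most $1/(N(1-e^{-1/N}))\le2$ to the sum of absolute values. So the weights of the sum in (7) have total modulus at most $9$ throughout the $1$-neighborhood of the true values.

Consequently, (7) expresses the array at level $\ell$ as a regular function of $m^\ell_{t'}$, $\zeta$, and the arrays at lower levels. The constants are independent of $J$ and $N$. Apply this for $\ell=1,\dots,j$, omitting the first term when $\ell=j$. $\blacksquare$

### C.3 Induction on Depth

Let $E_\ell$ be the set of all $\mathbf m_t^\ell$, over all inputs and $t\ge0$. We say that $E_\ell$ has *complexity at most $V$* if it is covered by at most $e^V$ pieces $G(Z)$, each with $G$ regular on $Z$ and $[Z]\le V$.

**Proposition 5.** Let $\gamma_\ell=\max\{k(\ell-2),(k-1)(\ell-1)\}$. For $1\le\ell\le D$, both the complexity of $E_\ell$ and $\log[Y_\ell]$ are at most $H^{\gamma_\ell+o(1)}$.

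*Proof.* The first bound implies the second. Indeed, discard the points of each $Z$ that are not mapped into $E_\ell$, apply Lemma 1(b) to $(x,z)\mapsto g_\ell(x,G(z))$, and sum over the pieces.

For $\ell=1$, we have $[E_1]\le[Y_0]\le C\beta^{-k}$, and we take $G$ to be the identity. Assume the result for some $\ell<D$, and note that
$$
\gamma_{\ell+1}=\max\{\gamma_\ell+k-1,\ k(\ell-1)\}. \tag{8}
$$
By causality, $E_{\ell+1}$ consists of $0$ and the final states $\mathbf m_L^{\ell+1}$ of all inputs.

**Step 1: the coarse variables.** Set
$$
J_*=\lceil Q\beta^{-1}\log(2+[Y_\ell])\rceil\le H^{\gamma_\ell+k-1+o(1)},\qquad L_0=\lfloor Le^{-J_*/Q}\rfloor .
$$
The contribution of the distant past, $f=(L_0/L)m_{L_0}^{\ell+1}$, lies in $e^{-J_*/Q}\operatorname{aconv}Y_\ell$. This set has size at most $1$.

Sort the inputs according to a piece of $E_\ell$ containing $\mathbf m_{L_0}^\ell$, and write $\mathbf m_{L_0}^\ell=G(z_*)$. Let $\zeta_*$ be the variable of Lemma 4 for $(N,j,J)=(Q,2,J_*)$ and $(t',t)=(L_0,L)$. For each piece, the variable $w=(z_*,\zeta_*)$ ranges over a set of size at most $V$, where $2\le V\le H^{\gamma_\ell+k-1+o(1)}$. If $\ell=1$, Lemma 4 shows that $\mathbf m_L^2$ is a regular function of $(w,f)$, and the step is complete.

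Now let $\ell\ge2$. Split the inputs further into classes on which $w$ has diameter at most $\eta$, a constant chosen below. By (3), the range of $w$ lies in a ball of radius $V^{1/\beta}$ and within $\eta/4$ of a subspace of dimension at most $CV^{1/(1-\beta)}$. The volume bound for coverings shows that $\exp(H^{\gamma_\ell+k-1+o(1)})$ classes suffice in total. Fix one class and one value $w_0$ taken on it.

**Step 2: the fine variables.** For $L_0\le t\le L$, define $\hat m_t^j=m_t^j$ for $j\le\ell$, and
$$
\hat m_t^{\ell+1}=m_t^{\ell+1}-(L_0/t)\,m_{L_0}^{\ell+1}.
$$
We claim the following for $2\le j\le\ell+1$.

> To each input in the class and each $t\in[L_0,L]$, one can attach a variable $z$, ranging over a set $Z^{(j)}$ of size at most $H^{k(j-2)+o(1)}$, such that $(\hat m_t^1,\dots,\hat m_t^j)$ is a regular function of $(w,z)$. The regularity constants do not depend on $\eta$, provided $\eta$ is small enough.

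Let $j=2$. Since $w$ determines $\mathbf m^2_{L_0}$ regularly, Lemma 4 shows that the coarse array $(\mathbf m_{t_i}^2)_{i\le J_*}$ is a regular function of $w$. If $t_{i+1}<t\le t_i$, Lemma 3 gives $\mathbf m_t^2=\mathbf m_{t_i}^2+\boldsymbol\mu(\mathbf m_{t_i}^2)$ with $\boldsymbol\mu\in\mathcal M_1\times\mathcal M_2$. For $t=L_0$, use $i=J_*$ and $\boldsymbol\mu=0$. Take $z=(i,\boldsymbol\mu)$. We treat $i$ as a complex variable, since rounding is holomorphic on the $1/3$-neighborhood of the integers. The range of $z$ has size at most $J_*^\beta+e^{C/\beta}=H^{o(1)}$.

Suppose the claim holds for some $j\le\ell$. By (5), $y_t^j$ is a regular function of $(x_t,z,w)$, say with neighborhood radius $r_j$. Require $\eta\le r_j/4$. Every $w$ within $r_j/2$ of $w_0$ is then within $r_j$ of every value taken on the class. We may therefore regard this function as a regular map from $[-1,1]^k\times Z^{(j)}$ into the $H^\infty$ space of the ball of radius $r_j/2$ around $w_0$. Let $\mathcal F$ be its image. For each input in the class and each position $s\in(L_0,L]$, we have $y_s^j=F_s(w)$ with $F_s\in\mathcal F$. Lemma 1(b) gives
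$$
\log[\mathcal F]\le H^{k(j-2)+o(1)}.
$$
Set
$$
J=\lceil P\beta^{-1}\log(2+[\mathcal F])\rceil\le H^{k(j-1)+o(1)},\qquad t'=\max\{L_0,\lfloor te^{-J/P}\rfloor\}.
$$
Because $w$ is the same at all positions of an input,
$$
m_t^{j+1}=\Big(m_t^{j+1}-\frac{t'}tm_{t'}^{j+1}\Big)+F(w)+\frac{L_0}tm_{L_0}^{j+1},\qquad F=\frac1t\sum_{L_0<s\le t'}F_s .
$$
We treat the three terms in turn.

- By Lemma 4 with $N=P$ at level $j+1$, the first term and $\mathbf m_t^j$ are regular functions of $(\mathbf m_{t'}^j,\zeta)$. The range of $\zeta$ has size at most $Je^{C/\beta}$. By induction, $\mathbf m_{t'}^j$ is a regular function of $(w,z')$ with $z'\in Z^{(j)}$.
- The function $F$ lies in $e^{-J/P}\operatorname{aconv}\mathcal F$, which has size at most $1$. The value $F(w)$ is a regular function of $(F,w)$.
- If $j<\ell$, the last term is a regular function of $(L_0/t,w)$. If $j=\ell$, it is absent from $\hat m_t^{j+1}$.

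Thus $z=(z',\zeta,F,L_0/t)$ proves the claim for $j+1$. The radii $r_j$ do not depend on $\eta$, so we can take $\eta=\min_jr_j/4$.

**Step 3: conclusion.** On each class, $\mathbf m_L^{\ell+1}$ is a regular function of $(w,z,f)$ with $z\in Z^{(\ell+1)}$. This variable ranges over a set of size at most $V+H^{k(\ell-1)+o(1)}+1$. The count of classes and (8) complete the induction. $\blacksquare$

### C.4 Upper Bounds in Theorems 1–3

**Theorem 3.** Fix $\gamma'>\gamma=\gamma_D$ and set $\beta=\gamma'\log\log n/\log n$. Then $H=n^{1/\gamma'+o(1)}$, so Proposition 5 gives $\log[Y_D]\le n^{\gamma/\gamma'+o(1)}=o(\beta n)$. By (6), $\log R_D\le(1+o(1))\beta n$. Let $\gamma'\downarrow\gamma$.

For the exceptional cases, apply Lemma 1(c) with $\theta=1$ to $g_1$ on $[-1,1]^k\times E_1$. This gives $\log[Y_1]\le C\beta^{-k}$. If $k=1$, then $[E_2]\le[Y_0]+[Y_1]\le e^{C/\beta}$, and Lemma 1(b) yields $\log[Y_2]\le e^{C'/\beta}$. Taking $\beta=2C'/\log n$ in (6) gives $\log R_2=O(n/\log n)$.

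**Theorem 2.** Without a mask, the averages do not depend on $t$. They satisfy $m^{\ell+1}=\sum_a\mu_ag_{\ell,a}(\mathbf m^\ell)$, where $\mu_a=L^{-1}\sum_sT_a(x_s)\in[-1,1]$. Hence $y_t^D$ is a regular function of $x_t$ and $(e^{-c|a|/2}\mu_a)_a\in\ell^\infty$, with $c$ as in Lemma 2. Lemma 1(c) gives $\log[Y_D]\le C\beta^{-k}$. Take $\beta=n^{-1/(k+1)}$ in (6). The same choice bounds $R_1$.

**Theorem 1.** Without a mask, truncate (5) at $|a|\le Cn$. This places all columns within $\varepsilon$ of a subspace of dimension $O(n^k)$.

With a mask, the first $\lfloor c\varepsilon^2L\rfloor$ columns have Frobenius norm at most $\varepsilon\sqrt L/2$. The remaining positions lie in $O(Pn)$ intervals $(Le^{-(i+1)/P},Le^{-i/P}]$. On each interval, Lemma 3 places all $y_s^D$ in the image of $\mathcal Y_D$ under one evaluation map. By (3), the corresponding columns lie within $\varepsilon/2$ of a subspace of dimension $\exp(O(1/\beta+\beta n))$. The Eckart–Young theorem gives
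$$
\log S_D=O\big(\beta^{-1}\log(1/\beta)+\beta n+\log n\big).
$$
Take $\beta=\sqrt{\log n/n}$. $\blacksquare$

## Appendix D: Proofs of the Lower Bounds

We build a model that alternates running averages with products. We then construct inputs that activate exactly one coordinate of its last layer. All cancellations in the limiting model are exact.

### D.1 A Product Gate

**Lemma 6.** There is a constant $\kappa\in(0,1]$ with the following property. For $2\le r\le M$ and $M'=\binom Mr$, there is an admissible MLP $\Gamma:\mathbb R^M\to\mathbb R^{M'}$, with $\Lambda=1$, whose outputs are indexed by the $r$-subsets $\tau$ of the inputs. The output $\Gamma_\tau$ depends only on $(z_i)_{i\in\tau}$ and is odd in each of these variables. On $[0,1]^\tau$, it is nondecreasing in each variable, and
$$
\Gamma_\tau(z)\ge (M')^{-1/2}(\kappa^2r^{-3})^r\prod_{i\in\tau}z_i .
$$

*Proof.* Let $\omega_r=\sup_{\mathbb R}|\omega^{(r)}|$. Cauchy's estimate gives $\omega_r\le(Cr)^r$. We use Kolmogorov's (1939) inequality on $\mathbb R$:
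$$
\|f'\|_\infty\le\tfrac\pi2\,\|f\|_\infty^{1-1/i}\,\|f^{(i)}\|_\infty^{1/i}.
$$
Since $\omega_2>0$, the choice $f=\omega'$, $i=r-1$ gives $\omega_r\ge c^r$. The choice $f=\omega^{(r)}$, $i=r$ then gives $\omega_{r+1}\le Cr^2\omega_r$. Pick $b$ with $|\omega^{(r)}(b)|\ge\omega_r/2$. For a small constant $\kappa$ and a suitable sign, $\pm\omega^{(r)}\ge\kappa^r$ within distance $\kappa r^{-2}$ of $b$.

Put $s=\kappa r^{-3}$ and define
$$
\Gamma_\tau(z)=\frac{\pm1}{2^r\sqrt{M'}}\sum_{\epsilon\in\{\pm1\}^\tau}\Big(\prod_i\epsilon_i\Big)\,\omega\Big(b+s\sum_i\epsilon_iz_i\Big).
$$
This is odd in each variable. On $[0,1]^\tau$, the sum equals the integral of $\omega^{(r)}(b+\sum\xi_i)$ over $\prod_i[-sz_i,sz_i]$. Monotonicity and the lower bound follow.

The matrix $\mathbf W_1$ has $2^rM'$ rows, each of norm at most $1$. The rows of $\mathbf W_2$ have disjoint supports and norm $(2^rM')^{-1/2}$. Hence $\|\mathbf W_2\|_2\|\mathbf W_1\|_2\le1$. Finally, $\Gamma(0)=0$. $\blacksquare$

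### D.2 The Model and Its Long-context Limit

Choose integers $q$, $N$, and $r_1,\dots,r_D$. Set $M_0=q^k$ and $M_\ell=\binom{M_{\ell-1}}{r_\ell}$, and assume $2\le r_\ell\le\min\{N,M_{\ell-1}\}$. Divide the hidden space into blocks, which in this appendix we call $y^0,m^1,y^1,\dots,m^D,y^D$. The embedding writes
$$
y^0=\delta\,(T_a(x))_{a\in\{1,\dots,q\}^k},\qquad\delta=q^{-k/2}\rho^{-kq},
$$
and zeros elsewhere. Layer $\ell$ has one head, with $\mathbf B=0$, that writes the running average of $y^{\ell-1}$ into $m^\ell$. Its MLP writes $y^\ell=\Gamma^\ell(m^\ell)$, where $\Gamma^\ell$ is the gate of Lemma 6 for $(M_{\ell-1},r_\ell)$. This model is admissible with $\Lambda=1$.

The convex hull of the values of $y^0$ contains every vector $\pm2^{-k}\delta\,\mathbf e_a$. To see this, integrate against the probability density $1\pm T_a$ with respect to the product arcsine measure.

A *control* is a step function $y^0(t)$ on a bounded interval $[0,t_{\max}]$, with values in this hull, that vanishes on $[0,1)$. It determines
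$$
m^\ell(t)=\frac1t\int_0^ty^{\ell-1}(s)\,ds,\qquad y^\ell(t)=\Gamma^\ell(m^\ell(t)). \tag{9}
$$

Every such trajectory is a limit of true inputs. Write each value of the control as a finite convex combination of embedded patches. At the positions $s$ for which $s/\lambda$ lies in that step, cycle through these patches with the corresponding asymptotic frequencies. As $\lambda\to\infty$, the block $m^1$ at position $\lceil\lambda t\rceil$ tends to $m^1(t)$ for every $t>0$. By continuity and bounded convergence, the same holds for all later blocks and for the running average of $y^D$.

### D.3 Pulses

Define $\Delta_0=1/N$, $A_0=2^{-k}\delta/N$, and
$$
\Delta_\ell=(2r_\ell+1)\Delta_{\ell-1},\qquad A_\ell=N^{-1}M_\ell^{-1/2}\big(\kappa^2r_\ell^{-3}e^{-\Delta_\ell}A_{\ell-1}\big)^{r_\ell}\le1 .
$$

**Lemma 7.** Fix $0\le\ell\le D$, a coordinate $\tau$ of $y^\ell$, a sign, and an interval $I=[t_0,t_0e^{\Delta_\ell})$ with $t_0\ge1$. There is a family of controls on $I$, called *pulses of mass* $\theta\in[0,t_0A_\ell]$, with the following property. If $m^1,\dots,m^\ell$ vanish at the start of $I$, then they vanish at its end, and on $I$,
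$$
y^\ell(t)=\pm\chi_\theta(t)\,\mathbf e_\tau,\qquad\chi_\theta\ge0,\qquad\int_I\chi_\theta=\theta .
$$
Moreover, $\chi_\theta(t)$ is nondecreasing in $\theta$ for each $t$.

*Proof.* For $\ell=0$, take $\chi_\theta=\theta/|I|$. This is allowed because $|I|\ge t_0/N$.

For $\ell\ge1$, write $r=r_\ell$ and $\tau=\{\tau_1,\dots,\tau_r\}$. Split $I$ into $2r+1$ intervals of logarithmic length $\Delta_{\ell-1}$. Given $\vartheta\in[0,t_0A_{\ell-1}]$, use the following control.

- On the first $r$ intervals, apply pulses of level $\ell-1$ and mass $\vartheta$ for $\tau_1,\dots,\tau_r$. The first has the prescribed sign, and the others are positive.
- On the middle interval, set the control to zero.
- On the last $r$ intervals, apply pulses of the same masses and coordinates with opposite signs.

The averages $m^1,\dots,m^{\ell-1}$ vanish at every junction. They also vanish throughout the middle interval, since $\Gamma^j(0)=0$.

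The vector $t\,m^\ell(t)$ is supported on $\tau$, with entries $\pm z_1(t),z_2(t),\dots,z_r(t)$, where $0\le z_i\le\vartheta\le t$. Each $z_i$ equals $\vartheta$ on the middle interval and $0$ at the end of $I$. At any time, $z_i(t)$ is $0$, or $\vartheta$, or the integral of a lower-level profile $\chi_\vartheta$ over an initial or final part of its interval. Hence it is nondecreasing and $1$-Lipschitz in $\vartheta$.

Every $r$-subset other than $\tau$ contains a coordinate at which $m^\ell$ vanishes. By oddness, $y^\ell(t)=\pm\Gamma^\ell_\tau(z(t)/t)\,\mathbf e_\tau$. This profile is nonnegative and nondecreasing in $\vartheta$. Its integral is continuous in $\vartheta$ and vanishes at $\vartheta=0$.

At $\vartheta=t_0A_{\ell-1}$, we have $z_i(t)/t\ge A_{\ell-1}e^{-\Delta_\ell}$ on the middle interval, whose length is at least $t_0/N$. By Lemma 6, the integral is then at least $t_0A_\ell$. For each $\theta$, choose the least $\vartheta$ whose integral equals $\theta$. This choice is nondecreasing in $\theta$. $\blacksquare$

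### D.4 Lower Bounds in Theorems 1–3

Let $\varepsilon_0=A_De^{-\Delta_D}/2$. Apply a positive pulse of level $D$ and mass $A_D$, starting at $t_0=1$. At its end, the running average of $y^D$ equals $2\varepsilon_0\mathbf e_\tau$, and $\tau$ can be any of the $M_D$ coordinates.

Every subspace $\mathcal S\subset\mathbb R^{M_D}$ satisfies $\sum_\tau\operatorname{dist}(\mathbf e_\tau,\mathcal S)^2=M_D-\dim\mathcal S$. Coordinate projections, convex hulls, and closures do not increase $\dim_\varepsilon$. Therefore, for $\varepsilon\le\varepsilon_0$,
$$
\dim_\varepsilon\Xi_D\ \ge\ \dim_\varepsilon\Big\{\frac1t\sum_{s\le t}\mathbf u_s^D:\ \text{all inputs and positions}\Big\}\ \ge\ \tfrac34M_D . \tag{10}
$$

Let $p_\ell=r_1\cdots r_\ell$, with $p_0=1$. The inequalities $(M/r)^r\le\binom Mr\le M^r$ give
$$
k\log q-\sum_{j=1}^\ell\frac{\log r_j}{p_{j-1}}\ \le\ \frac{\log M_\ell}{p_\ell}\ \le\ k\log q. \tag{11}
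$$
The recursion for $A_\ell$ reads
$$
\frac{\log(1/A_\ell)}{p_\ell}=\frac{\log(1/A_{\ell-1})}{p_{\ell-1}}+\frac{\log N+\frac12\log M_\ell}{p_\ell}+\frac{\log(r_\ell^3/\kappa^2)+\Delta_\ell}{p_{\ell-1}} .
$$
Since $r_\ell\le N$, we have $\Delta_\ell\le3^\ell p_\ell/N\le3^\ell p_{\ell-1}$. Summing over $\ell$ gives
$$
\frac{\log(1/\varepsilon_0)}{p_D}\le\log N+O\Big(q+\log r_1+\frac{\log N}{r_1}\Big). \tag{12}
$$

It remains to choose the parameters. In each case below, the conditions on $r_\ell$ hold once the free parameter is large, by induction from (11). Layers with zero weights act as the identity, so each lower bound persists at larger depths.

**Theorem 3.** Let $N\to\infty$ and $q=\lceil\log N/\log\log N\rceil$. We use two choices.

| Range | $(r_1,\dots,r_D)$ | $a$ | $b$ |
|---|---|---|---|
| $D\ge3$ | $(\lceil\log\log N\rceil,\lceil\log N\rceil,N,\dots,N)$ | $k$ | $D-2$ |
| $k\ge2,\ D\ge2$ | $(\lceil\log N\rceil,N,\dots,N)$ | $k-1$ | $D-1$ |

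In both cases, $p_D=N^{b+o(1)}$, and (11) and (12) give
$$
\log M_D\ge(a-o(1))\,p_D\log\log N,\qquad\log(1/\varepsilon_0)\le(1+o(1))\,p_D\log N .
$$
Consecutive values of $p_D\log N$ have ratio tending to $1$. Given $\varepsilon$, we can therefore choose $N$ with $\varepsilon\le\varepsilon_0$ and $p_D\log N=(1-o(1))n$. Then $\log N=(1+o(1))(\log n)/b$, and (10) yields
$$
\log R_D\ge(ab-o(1))\frac{n\log\log n}{\log n}.
$$
Whenever $\gamma>0$, one of the two choices has $ab=\gamma$.

For $(k,D)=(1,2)$, take $r_1=\lceil2\log_2N\rceil$, $q=2r_1$, and $r_2=N$. Then $\log M_2\ge cN\log N$ and $\log(1/\varepsilon_0)\le CN\log^2N$. Hence $\log R_2=\Omega(n/\log n)$.

**Theorem 2.** Take $D=1$ and $r_1=N=\lfloor q^k/2\rfloor$. Then $\log M_1\ge cq^k$ and $\log(1/\varepsilon_0)\le Cq^{k+1}$, so $\log R_1=\Omega(n^{k/(k+1)})$. At depth one, every causal state is also the last unmasked state of its prefix. Hence $R_D^{\rm full}\ge R_1$.

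**Theorem 1.** Take $D=2$, $r_1=r_2=r$, $q=r^2$, and $N=9r^2M_2$. By (11) and (12),
$$
\log M_2=\Theta(r^2\log r),\qquad\log(1/A_2)=O(r^4\log r).
$$
Since $\Delta_2\le1/M_2$, pulses of mass $A_2$ for all $M_2$ coordinates fit consecutively into $[1,e]$. Their profiles have disjoint supports. For the last block of the approximating inputs, the Gram matrix of the rows, divided by $L$, thus converges to a diagonal matrix. By Cauchy–Schwarz, its entries are at least $A_2^2/e^2$. So $S_2(A_2/3)\ge M_2$, which gives $\log S_2=\Omega(\sqrt{n\log n})$.

For the unmasked bound, use the same embedding with zero layers. Let the input list the tensor grid of the roots of $T_{q+1}$. Discrete orthogonality gives $q^k$ singular values equal to $2^{-k/2}\delta\sqrt L$. Since $\log(1/\delta)=O(q)$, we obtain $S_D^{\rm full}=\Omega(n^k)$. $\blacksquare$

## Appendix E: Proof of Corollary 1

We project after every sublayer and check that the errors accumulate by only a constant factor.

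The states $\mathbf v_t$ of layer $\ell$ form the vocabulary of an admissible model of depth $\ell$ whose last MLP is zero. Hence, for any $\varepsilon'>0$, there is a subspace of dimension $\tilde d\le(2D+1)R_D(\varepsilon')$ within $\varepsilon'$ of all states before and after every sublayer. Let $\mathbf O$ be an orthonormal basis of it. Replace $\phi,\mathbf B_i,\mathbf V_i,\mathbf W_1,\mathbf W_2,\mathbf b_2$ by
$$
\mathbf O^\top\phi,\quad\mathbf O^\top\mathbf B_i\mathbf O,\quad\mathbf O^\top\mathbf V_i\mathbf O,\quad\mathbf W_1\mathbf O,\quad\mathbf O^\top\mathbf W_2,\quad\mathbf O^\top\mathbf b_2 .
$$
The new model is admissible. Its lifted states $\mathbf O\tilde{\mathbf u}_t$ evolve by the original sublayers, each followed by the projection $\mathbf O\mathbf O^\top$.

On bounded states, every sublayer is $C$-Lipschitz for the norm $\max_t\|\cdot\|_2$, uniformly in $L$. For attention, this holds because changing all logits by at most $\xi$ changes the softmax weights by at most $2\xi$ in $\ell^1$. Thus each sublayer turns an error $\xi$ into at most $C\xi+\varepsilon'$. The total error is at most $C'\varepsilon'$. Taking $\varepsilon'=\varepsilon/C'$ and applying Theorem 3 proves the first statement.

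For the second statement, use the models of Appendix D. A linear reconstruction from dimension $\tilde d$ takes values in a subspace of dimension at most $\tilde d$. So does a head whose value matrix has rank $\tilde d$. The head $\mathbf B=0$, $\mathbf V=\mathbf I$ outputs the running averages in (10), so both claims follow from that inequality. $\blacksquare$
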